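# On Approximation, Exactness and Efficiency in Smoothed Multi-objective Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-objective game, a mixed profile is a Pareto-Nash equilibrium when no action in use is Pareto-dominated. We study these equilibria when the $d$ objectives receive independent perturbations of bounded density.

Firstly, for $d\ge2$, exact equilibria of a class of games are computable in smoothed polynomial time if and only if the corresponding single-objective class has a fully polynomial approximation scheme for Nash equilibria. For Shapley's stronger concept, the same holds once $d$ reaches the number of actions per agent. Both thresholds are optimal unless PPAD has randomized polynomial-time algorithms.

Secondly, take two agents with $\alpha$ actions, bounded payoffs, fixed $d$, and noise of constant magnitude attached to each action. Supports of size $\tilde O(\alpha^{2/(d+2)})$ then very likely suffice for an exact equilibrium, and this exponent is optimal.

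Finally, take graphical games of bounded width, with fixed numbers of actions and of objectives. For $d\ge2$, the outcomes of all exact mixed equilibria can be approximated in smoothed polynomial time. So can the multi-objective coordination ratio, when payoffs are at least one and every entry is perturbed. For $d=1$, approximating these outcomes stays NP-hard under noise attached to actions.

## 1 Introduction

An agent who cares about several objectives cannot rank all her options. This should make equilibria easier to reach: to mix two actions, she only needs them to be incomparable, whereas a classical agent must be exactly indifferent. Worst-case complexity cannot see the difference. If all objectives coincide, Pareto-Nash equilibria are Nash equilibria, and every hardness result carries over.

Ismaili [11] began the algorithmic study of multi-objective games. He defined mixed equilibria as mixtures of Pareto-efficient pure actions, and measured efficiency by a multi-objective coordination ratio. His algorithms concern pure strategies. This paper addresses two questions on mixed strategies, for games whose objectives are independently perturbed.

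1. How hard is it to compute an exact equilibrium?
2. Can the efficiency of all exact equilibria be evaluated?

*Related literature on multi-objective games and smoothed complexity.* Vector payoffs go back to Blackwell [4] and Shapley [19], and smoothed analysis to Spielman and Teng [20]. For binary optimization, Beier and Vöcking [3] characterize smoothed polynomial time by pseudo-polynomial time. For Nash equilibria, Chen, Deng and Teng [7] prove one direction of an analogous statement: a smoothed algorithm yields an approximation scheme. We show that the other direction fails in general with one objective and holds with two. Two-agent Nash equilibria remain PPAD-hard under constant noise on every entry [6]. Attias et al. [2] attach noise to actions, as we also do, and obtain running times exponential in the number of actions.

*Works related to approximation and algorithms.* Approximate equilibria with small supports exist by sampling [1, 14]. Approximation schemes are known for graphical games of bounded width [9, 13] and for two-agent games of fixed rank [12]. Exact equilibria are PPAD-hard in both classes [10, 15]. Smoothed bounds on the number of Pareto optima [16] concern a fixed feasible set, whereas the set of equilibria moves with the noise.

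In Section 3, we show that an approximate Nash equilibrium of the average of the objectives is very likely an exact Pareto-Nash equilibrium. In Section 4, we show that what an equilibrium achieves is very likely also achieved by a strict one. In Section 5, we characterize smoothed polynomial time and determine the support size for two agents. In Section 6, we approximate the coordination ratio of mixed equilibria. The proofs follow the references.

## 2 Preliminaries

A multi-objective game has agents $N=\{1,\dots,n\}$, action-sets $A^i$ of size at most $\alpha$, where $\alpha\ge2$, and payoffs $u^i:A\to\mathbb R^d$ on $A=\prod_iA^i$. Payoffs extend to mixed profiles $p$ by expectation. We write $y\succ x$ when $y\ge x$ coordinatewise and $y\ne x$.

**Definition 1.** A mixed profile $p$ is:

- a *Pareto-Nash (PN) equilibrium* [11] if no agent $i$ has actions $a,b$ with $p^i(a)>0$ and $u^i(b,p^{-i})\succ u^i(a,p^{-i})$;
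- a *Shapley equilibrium* [19] if no agent $i$ has a mixed strategy $q^i$ with $u^i(q^i,p^{-i})\succ u^i(p)$.

Shapley equilibria are PN equilibria. The two concepts agree when $\alpha=2$, and both are Nash's when $d=1$. If every agent maximizes a positively weighted sum of her objectives, the profile is a Shapley equilibrium.

The *average game* is the single-objective game with payoffs $\frac1d\sum_ku^i_k$. In a single-objective game, an *$\varepsilon$-equilibrium* is a profile in which every action in use is within $\varepsilon$ of a best response. This is the well-supported notion.

**Definition 2.** A *smoothed game* consists of a base game with rational payoffs $\bar u^i_k\in[0,B]$, where $B\ge1$, and of *context* maps $c^i:A^{-i}\to\{1,\dots,M\}$. Its payoffs are
$$u^i_k(a)=\bar u^i_k(a)+w^i_k\big(a^i,c^i(a^{-i})\big).$$
The variables $w^i_k(a^i,c)$ are independent, lie in $[0,1]$, and have arbitrary densities bounded by $\phi$.

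When $M=1$, each action receives one random *bonus* per objective. In a graphical game, taking the neighbors' actions as the context perturbs *every entry* of the payoff tables. Small noise corresponds to large $\phi$.

Let $L$ be the length of the base game's description, which may be succinct, plus the number of variables $w$. An algorithm runs in *smoothed polynomial time* if, for all base games, all densities and all $\delta>0$, it succeeds with probability at least $1-\delta$ in time polynomial in $L,B,\phi,1/\delta$.

Algorithms read the binary digits of $w$. Ours only test signs of rational affine forms in $w$ of polynomial bit-length. There are exponentially many such forms, so by a union bound, polynomially many digits decide all tests except with exponentially small probability. An equilibrium is output as its supports and its probabilities, the latter being such forms. In reductions we round these probabilities, at an arbitrarily small loss of accuracy.

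## 3 Approximate Nash equilibria are very likely exact Pareto-Nash equilibria

Suppose that an action in use is nearly optimal on average, and yet dominated. Then two actions are nearly tied on *every* objective. A procedure that sees only the average game can create near-ties on average. However, it has no control over the differences between objectives.

**Theorem 1.** *In a smoothed game, let $p$ be an $\varepsilon$-equilibrium of the average game, with $\varepsilon>0$. Assume that $p$ is selected by a measurable, possibly randomized, rule that sees $w$ only through the sums $\sum_kw^i_k(a,c)$.*

*(a) If $d\ge2$, then*
$$\mathbb P(p\text{ is not a PN equilibrium})\le n\alpha^2Md\phi\,(eM\phi\varepsilon)^{d-1}.$$

*(b) If $d\ge\alpha$, then*
$$\mathbb P(p\text{ is not a Shapley equilibrium})\le 2n\alpha^2d^4M^2\phi^2\varepsilon .$$

The profile needs no correction, so it stays rational, sparse or pure if it was. For PN equilibria, an inverse-polynomial accuracy suffices with two objectives. With logarithmically many objectives, accuracy $1/(2eM\phi)$ suffices.

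## 4 Strict mixed equilibria

**Definition 3.** Let $\eta>0$. Agent $i$ is *$\eta$-strict* at $p$ if, whenever $p^i(a)>0$ and $b\ne a$, some objective $k$ satisfies
$$u^i_k(a,p^{-i})\ge u^i_k(b,p^{-i})+\eta .$$
A profile is $\eta$-strict if every agent is.

An $\eta$-strict profile is a PN equilibrium. It remains one when its positive probabilities are slightly changed. With one objective, strict profiles are pure, so matching pennies has none, even after a small perturbation. With two objectives, requiring strictness costs almost nothing.

**Theorem 2.** *Let $d\ge2$, $m=\alpha dM$ and $C=(\alpha!)^d\,\alpha m\,\phi^m$. Let $J\ge1$ be an integer. Let $P$ be any Borel set of mixed profiles, which may depend on the integer vector $\lfloor Jw\rfloor$. Then*
$$\mathbb P\big(P\text{ contains a PN equilibrium but no }\eta\text{-strict profile}\big)\le nCJ\eta .$$

For fixed $\alpha,d,M$, the margin $\eta$ can be inverse-polynomial. The bound is linear in the number of agents and does not depend on the complexity of $P$. In this respect it resembles the isolation lemma [17]. Taking for $P$ the set of all profiles shows that strict equilibria very likely exist.

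## 5 Computation

### 5.1 Smoothed polynomial time

Let $\mathcal C$ be a class of single-objective base games with their context maps. We say that $\mathcal C$ *has an FPTAS* if a randomized algorithm does the following. Given $G\in\mathcal C$ and any rational perturbation with entries in $[0,1]$, it finds an $\varepsilon$-equilibrium of the perturbed game with probability at least $1-\delta$. Its time is polynomial in the input length, $B$, $1/\varepsilon$ and $1/\delta$.

Let $\mathcal C^d$ be the class of $d$-objective base games whose average game is in $\mathcal C$. A description of the average game is part of the input.

**Theorem 3.**

*(a) Fix $d\ge2$. PN equilibria of $\mathcal C^d$ are computable in smoothed polynomial time if and only if $\mathcal C$ has an FPTAS.*

*(b) The same holds for Shapley equilibria if, in addition, agents have at most $d$ actions.*

*(c) For every $\alpha\ge2$, there is a class $\mathcal C$ with at most $\alpha$ actions per agent, $M=1$ and an FPTAS, for which the following holds. For every $d<\alpha$, Shapley equilibria of $\mathcal C^d$ are not computable in smoothed polynomial time, unless PPAD has randomized polynomial-time algorithms.*

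Part (c) shows that the threshold in (b) is optimal. Its case $d=1$ shows the same for (a).

For fixed $d\ge2$, exact PN equilibria are therefore computable in smoothed polynomial time in the following classes.

- Graphical games of bounded width (see Section 6) and bounded $\alpha$, with bonuses or with every entry perturbed, by [9, 13].
- Two-agent games of fixed rank on each objective, with bonuses. Bonuses add at most two to the rank. One applies [12] and the conversion to well-supported equilibria of [7].
- Potential games with explicit action-sets and efficiently computable payoffs, with bonuses. Improvements by more than $\varepsilon$ in the average game stop within $n(B+1)/\varepsilon$ steps. The resulting equilibrium is pure.

### 5.2 Arbitrary two-agent games

General two-agent games have no FPTAS unless PPAD is easy [7]. Each additional objective still reduces the supports that must be searched.

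**Theorem 4.** *Consider two-agent games with bonuses and $d\ge1$ objectives.*

*(a) With probability at least $1-4/\alpha$, every Nash equilibrium of the average game has supports of size at most*
$$s=O\big(d^3B^2\phi^2\,\alpha^{2/(d+2)}\log^2\alpha\big).$$
*In that event, support enumeration finds an exact Shapley equilibrium in time $\alpha^{O(s)}\,\mathrm{poly}(L)$.*

*(b) Fix $d$. For infinitely many $\alpha$, there is a smoothed game with $B=2$ and $\phi=1$ in which, with probability at least $0.9$, every PN equilibrium has a support of size $\Omega\big((\alpha/\log\alpha)^{2/(d+2)}\big)$.*

*(c) Fix $d$. Finding a PN equilibrium with probability $0.9$ is PPAD-hard under randomized reductions, even for $B=\phi=1$. Suppose moreover that, for some $\gamma>0$, no randomized algorithm solves End-of-Line instances of size $t$ in time $2^{O(t^\gamma)}$. Then this task cannot be done in time $\exp(\alpha^{c/d})\,\mathrm{poly}(L)$, where $c>0$ is independent of $d$.*

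The upper bound concerns the stronger concept, and the lower bounds the weaker one. So the support exponent is exactly $2/(d+2)$ for both. Under the hypothesis in (c), with $B,\phi,d$ fixed, the complexity is $\exp(\alpha^{\Theta(1/d)})$. For fixed $B,\phi$ and $d=\lceil\log\alpha\rceil$, the algorithm takes quasi-polynomial time.

## 6 Multi-objective coordination ratio

The *outcome* of a profile is $u(p)=\sum_iu^i(p)$. Let $\mathcal E$ be the set of outcomes of all mixed PN equilibria. Let $\mathcal F$ be the set of Pareto-efficient outcomes among pure profiles. Following [11], the guaranteed ratios are
$$R[\mathcal E,\mathcal F]=\{\rho\in\mathbb R^d_+:\ \forall y\in\mathcal E\ \ \exists z\in\mathcal F\ \ \forall k,\ \ y_k\ge\rho_kz_k\}.$$
The *multi-objective coordination ratio* consists of the Pareto-efficient vectors of this set.

The difficulty lies in $\mathcal E$. Searching through approximate equilibria is unsound, because their outcomes may be far from those of every exact equilibrium. Theorem 2 lets us search through exact equilibria on a grid instead.

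A graphical game has *width* at most $\tau$ if the graph joining any two agents that appear in a common payoff table has treewidth at most $\tau$. In such games we take contexts that depend only on the neighbors, so $M\le\alpha^\tau$.

**Theorem 5.** *Fix $\alpha$, $\tau$ and $d\ge2$. For smoothed graphical games of width at most $\tau$, the following can be computed with probability at least $1-\delta$, in time polynomial in $L,B,\phi,1/\varepsilon,1/\delta$.*

*(a) A list of exact PN equilibria with rational probabilities, such that every $y\in\mathcal E$ is within $\varepsilon$, in the maximum norm, of the outcome of a listed equilibrium.*

*(b) If base payoffs are at least $1$ and every entry is perturbed: a finite set $R'\subseteq R[\mathcal E,\mathcal F]$ such that every $\rho\in R[\mathcal E,\mathcal F]$ satisfies $\rho\le(1+\varepsilon)\rho'$ for some $\rho'\in R'$.*

The second objective is necessary for (a). For $d=1$, the coordination ratio is the worst equilibrium outcome divided by the best outcome.

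**Theorem 6.** *There is a constant $\tau$ for which the following holds. Consider single-objective graphical games of width at most $\tau$, with two actions, polynomially bounded $B$, and uniform bonuses in $[0,1]$. It is NP-hard, under randomized reductions, to distinguish with probability $0.9$ a coordination ratio at most $1/n$ from one at least $1-1/n$. Hence Theorem 5(a) fails for $d=1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

## 7 Conclusion: discussion and prospects

With independently perturbed objectives, computing an exact PN equilibrium is polynomially equivalent to approximating a Nash equilibrium. This also gives a computational argument for the definition of mixtures in [11]: it reaches the equivalence with two objectives, while Shapley's definition needs one objective per action.

We leave three questions open. Can the constant in Theorem 2 be made polynomial in $\alpha$? Does Theorem 5 extend to Shapley equilibria when $d\ge\alpha>2$? What replaces Theorem 4 when every entry is perturbed?

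## 8 Proof of Theorem 1

**Lemma 1.** *Let $X_1,\dots,X_r\in[0,1]$ be independent with densities at most $\phi$. Let $S$ be their sum, and let $Z$ be independent of them. Let $\Omega(S,Z)\subseteq\mathbb R^{r-1}$ be a measurable family of sets of volume at most $V$. Then*
$$\mathbb P\big((X_1,\dots,X_{r-1})\in\Omega(S,Z)\big)\le r\phi^rV.$$

*Proof.* Fix $Z$. The vector $(X_1,\dots,X_{r-1},S)$ has density at most $\phi^r$, and $S$ ranges over $[0,r]$. Integrate over $S$. ∎

For an agent $i$, let $\pi_c$ be the probability of context $c$ under $p^{-i}$. Some context has $\pi_c\ge1/M$. Write $U(a)=u^i(a,p^{-i})$. The variable $w^i_k(a,c)$ enters $U_k(a)$ with coefficient $\pi_c$.

**Part (a).** Fix $i$, distinct actions $a,b$, and a context $c$. Consider the event that $p^i(a)>0$, $\pi_c\ge1/M$ and $U(b)\succ U(a)$. On this event, the vector $D=U(b)-U(a)$ satisfies $D\ge0$ and $\sum_kD_k\le d\varepsilon$.

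Let $X_k=w^i_k(a,c)$ for $k=1,\dots,d$. Let $Z$ collect all other perturbations and the coins of the rule. The pair $(S,Z)$ determines $p$. Hence $D_k=\gamma_k-\pi_cX_k$, where $\gamma_k$ and $\pi_c$ are functions of $(S,Z)$. The event therefore confines $(X_1,\dots,X_{d-1})$ to a simplex, determined by $(S,Z)$, of volume at most
$$\frac{(dM\varepsilon)^{d-1}}{(d-1)!}\le(eM\varepsilon)^{d-1}.$$
By Lemma 1, its probability is at most $d\phi(eM\phi\varepsilon)^{d-1}$. There are at most $n\alpha^2M$ tuples $(i,a,b,c)$, which proves (a).

**Part (b).** Fix an agent and a reference action $a_0$, and let $D(a)=U(a)-U(a_0)$. For each $a\ne a_0$, choose a unit vector $\nu_a\in\mathbb R^d$ orthogonal to the all-ones vector $\mathbf 1$ and to every $D(b)$ with $b\notin\{a,a_0\}$. This is possible because there are at most $\alpha-1\le d-1$ conditions. Choose $\nu_a$ measurably, as a function of these vectors only.

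Let $t=\alpha d\varepsilon$. We bound the probability that $|\nu_a\cdot D(a)|<t$. Since $\nu_a$ is a unit vector with zero sum, two of its coordinates differ by at least $1/\sqrt d$.

Fix $c$ and $k<l$. Consider the event that
$$\pi_c\ge1/M,\qquad|\nu_{a,k}-\nu_{a,l}|\ge1/\sqrt d,\qquad|\nu_a\cdot D(a)|<t.$$
Take $X_1=w^i_k(a,c)$ and $X_2=w^i_l(a,c)$, and let $Z$ be everything else. Then $(S,Z)$ determines $p$ and $\nu_a$. Moreover, $\nu_a\cdot D(a)$ equals $\pi_c(\nu_{a,k}-\nu_{a,l})X_1$ plus a function of $(S,Z)$. So $X_1$ is confined to an interval of length at most $2tM\sqrt d$. By Lemma 1, the event has probability at most $4\phi^2tM\sqrt d$.

There are at most $n\alpha Md^2/2$ tuples $(i,a,c,k,l)$. Thus, except with probability $2n\alpha^2d^4M^2\phi^2\varepsilon$, we have $|\nu_a\cdot D(a)|\ge t$ for all agents and all $a\ne a_0$. Assume this from now on.

Let $g(a)=\frac1d\sum_kU_k(a)$. Define $r(a)=\max_bg(b)-g(a)$ on the support of $p^i$, and $r(a)=0$ elsewhere. Then $0\le r\le\varepsilon$, and $g+r$ attains its maximum at every action of the support. Put
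$$\lambda=\frac1d\mathbf 1+\sum_{a\ne a_0}\frac{r(a)-r(a_0)}{\nu_a\cdot D(a)}\,\nu_a .$$
The sum has norm at most $(\alpha-1)\varepsilon/t<1/d$, so all coordinates of $\lambda$ are positive. By orthogonality,
$$\lambda\cdot D(a)=g(a)+r(a)-g(a_0)-r(a_0)\qquad\text{for every }a.$$
Hence $p^i$ maximizes $\lambda\cdot u^i(\cdot,p^{-i})$. Every agent has such a vector $\lambda$, so $p$ is a Shapley equilibrium. ∎

## 9 Proof of Theorem 2

We make the agents strict one at a time. Let $\mathcal A_j$ be the event that $P$ contains a PN equilibrium at which agents $1,\dots,j$ are $\eta$-strict. These events are projections of Borel sets, hence Lebesgue measurable. It suffices to prove
$$\mathbb P(\mathcal A_{j-1}\setminus\mathcal A_j)\le CJ\eta\qquad(j=1,\dots,n).$$

Fix the perturbations of all agents other than $j$. Let $m'\le m$ be the dimension of $w^j$. Fix also the cell of side $1/J$ that contains $w^j$. Now $P$ is fixed, and so are the conditions that the other agents impose on a profile.

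**Rankings.** Take $w^j$ in this cell for which $\mathcal A_{j-1}\setminus\mathcal A_j$ holds, and let $p$ be a witness for $\mathcal A_{j-1}$. Write $U(a)=u^j(a,p^{-j})$. For each objective $k$, let $s_k:A^j\to\{1,\dots,|A^j|\}$ rank the actions by increasing $U_k$. Break ties by a fixed order, except on objective 2, where the reverse order is used. There are at most $(\alpha!)^d$ possible tuples $s=(s_1,\dots,s_d)$.

Let $p^j(a)>0$ and $b\ne a$. Since $b$ does not dominate $a$, either $U_k(a)>U_k(b)$ for some $k$, or $U(a)=U(b)$. In both cases some objective $k$ has $s_k(a)>s_k(b)$. In the second case this follows from the opposite tie-breaking on objectives 1 and 2, and it is here that we use $d\ge2$. For such a $k$ we also have $U_k(a)\ge U_k(b)$.

Define a direction $v_s$ by $(v_s)_k(a,c)=s_k(a)$. Replacing $w^j$ by $w^j+tv_s$ increases $U_k(a)-U_k(b)$ by at least $t$. So for $t\ge\eta$, agent $j$ becomes $\eta$-strict at the same profile $p$. If $w^j+tv_s$ is still in the cell, then $\mathcal A_j$ holds there.

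**Volume.** Let $W_s$ be the set of points of the cell at which $\mathcal A_{j-1}\setminus\mathcal A_j$ holds and some witness has ranking $s$. We have shown that no two points of $W_s$ differ by $tv_s$ with $t\ge\eta$. So each line $t\mapsto x+tv_s$ meets $W_s$ in a set of parameters of measure at most $\eta$.

Each such line enters the cell through one of its $m'$ lower faces. Each face has area $J^{1-m'}$, and the coordinates of $v_s$ lie in $[1,\alpha]$. By Fubini's theorem,
$$\mathrm{vol}(W_s)\le\eta\,\alpha m'J^{1-m'} .$$
Sum over the rankings and over the $J^{m'}$ cells, and multiply by the density bound $\phi^{m'}\le\phi^m$. The result is at most $CJ\eta$. ∎

## 10 Proof of Theorem 3

**From approximation to exactness.** Choose an inverse-polynomial $\varepsilon$ that makes the relevant bound of Theorem 1 at most $\delta/3$. Round each averaged perturbation down to a multiple of $\varepsilon/2$. Run the FPTAS on the rounded average game, with accuracy $\varepsilon/2$ and failure probability $\delta/3$.

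When the FPTAS succeeds, its output is an $\varepsilon$-equilibrium of the average game. For the analysis, replace any other output by a measurably chosen Nash equilibrium of that game. The resulting rule sees only the sums, so Theorem 1 applies.

**From exactness to approximation.** This is the argument of [7]. We are given $G\in\mathcal C$, a rational perturbation $w^*$, and an accuracy $\varepsilon$, which we may take to be a power of $1/2$. Repeat $G$ on $d$ objectives. Draw each perturbation uniformly from a dyadic interval of length $\varepsilon$ in $[0,1]$ that contains the corresponding entry of $w^*$. Then $\phi=1/\varepsilon$.

If $b$ beats $a$ by more than $2\varepsilon$ in $G$ perturbed by $w^*$, then $b$ dominates $a$ in the smoothed game. So every PN equilibrium, and hence every Shapley equilibrium, is a $2\varepsilon$-equilibrium. This completes (a) and (b).

**Gadgets.** We use gadgets in the style of [8]. Fix $K\ge10$. We identify an agent having actions $\{0,1\}$ with her probability of playing 1. She has *gain* $\Lambda$ if, on every objective, her base payoff for 1 exceeds that for 0 by $K\Lambda$. Here $\Lambda$ is a multilinear function of other agents' probabilities. Constants are added to make payoffs at least 1. Whatever the bonuses, in a PN equilibrium she plays 1 if $\Lambda>1/K$, and 0 if $\Lambda<-1/K$.

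A *free bit* consists of three agents $f,f',z$, with respective gains $f'-\frac12$, $f-\frac12$ and $f-\frac34$. If $f>\frac12+\frac1K$, then $f'=1$, and so $f=1$. Otherwise the gain of $z$ is below $-1/K$. Hence $z\in\{0,1\}$ in every PN equilibrium. Both values are possible, since all three agents best respond when they play the same pure action.

**The class for (c).** By [18], for some constant $\varepsilon_0>0$, it is PPAD-hard to find an $\varepsilon_0$-equilibrium of a two-action polymatrix game with payoffs in $[0,1]$. Take a constant $K\ge\max(10,2/\varepsilon_0)$. From each such game $H$, with $h$ agents, build a game of $\mathcal C$ as follows.

- Agent 0 has $\alpha$ actions. Action $a$ has base payoff $R_a=\sum_{t=1}^h2^{-t}z_{a,t}$, where the $z_{a,t}$ are free bits.
- For each action $a$, an agent $g_a$ has gain $\alpha p^0(a)-\frac12$.
- An agent $g$ has gain $\sum_ag_a-\alpha+\frac12$.
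- Each agent of $H$ receives $K$ times her payoff in $H$, plus $2Kg$ if she plays 1.

This class has an FPTAS. If $\varepsilon\ge2^{-h}$, set the bits so that $R_a+w^0(a)\in[1-2^{-h},1]$ for every $a$. Let agent 0 mix uniformly, and let $g$, the $g_a$ and the agents of $H$ play 1. This is an $\varepsilon$-equilibrium.

If $\varepsilon<2^{-h}$, set all bits to 0. Let agent 0, the $g_a$ and $g$ play pure best responses, in this order, which gives $g=0$. Solve the remaining polymatrix game exactly, with one linear program for each of its $3^h\le\varepsilon^{-2}$ support profiles.

**Hardness.** Repeat the game on $d<\alpha$ objectives, with uniform bonuses. Almost surely, for each of the finitely many settings of the bits, the $\alpha\ge d+1$ vectors $R_a\mathbf 1+w^0(a)$ affinely span $\mathbb R^d$. A mixture with full support then lies in the interior of their convex hull, so another mixture dominates it.

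Thus in every Shapley equilibrium $p^0(a)=0$ for some $a$. Then $g_a=0$ and $g=0$. The agents of $H$ therefore play a $(1/K)$-equilibrium of $H$, which is PPAD-hard to find. ∎

## 11 Proof of Theorem 4

**Lemma 2.** *Let $S$ be a sum of $d$ independent variables with densities at most $\phi$. For all $T$ and all $\varepsilon>0$,*
$$\mathbb P(S>T-\varepsilon)\le d\,\mathbb P(S>T)+(\phi\varepsilon)^d .$$

*Proof.* Write the $k$th variable as $Q_k(Y_k)$, where $Q_k$ is its quantile function and the $Y_k$ are independent and uniform on $(0,1)$. The density bound gives $Q_k(y+\phi\varepsilon)\ge Q_k(y)+\varepsilon$ whenever $y<1-\phi\varepsilon$. So adding $\phi\varepsilon$ to $Y_k$ translates the event $\{S>T-\varepsilon,\ Y_k<1-\phi\varepsilon\}$ into $\{S>T\}$. The remaining case, in which every $Y_k\ge1-\phi\varepsilon$, has probability at most $(\phi\varepsilon)^d$. ∎

**Part (a).** Put
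$$\varepsilon=\frac{\alpha^{-1/(d+2)}}{\phi},\qquad r=\Big\lceil\frac{3d^2B^2\ln(2\alpha)}{\varepsilon^2}\Big\rceil,\qquad s=\big\lceil8d(r+1)\ln\alpha+8\alpha^{2/(d+2)}\big\rceil .$$
Consider one agent, and assume that she has at least $s$ actions, since otherwise there is nothing to prove. For a mixed strategy $q$ of her opponent, let $V_a(q)=\sum_ku_k(a,q)$.

For fixed $q$, the variables $V_a(q)$ are independent and continuous. Choose $T_q$ such that $\sum_a\mathbb P(V_a(q)>T_q)=s/(8d)$. The probability that no action exceeds $T_q$ is at most $e^{-s/(8d)}$. By Lemma 2, the expected number of actions exceeding $T_q-\varepsilon$ is at most
$$s/8+\alpha(\phi\varepsilon)^d\le s/4 .$$
This number therefore reaches $s$ with probability at most $(s/4)^s/s!\le(e/4)^s$. Hence, except with probability $2e^{-s/(8d)}$, fewer than $s$ actions satisfy $V_a(q)>\max_bV_b(q)-\varepsilon$.

There are at most $\alpha^r$ strategies whose probabilities are multiples of $1/r$. The last conclusion holds for all of them, except with probability $2\alpha^re^{-s/(8d)}\le2/\alpha$.

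Now let $q$ be arbitrary. As in [1, 14], let $q'$ be the empirical distribution of $r$ samples from $q$. Bonuses cancel in $V_a(q)-V_a(q')$, and the summed base payoffs lie in $[0,dB]$. By Hoeffding's inequality and a union bound, some $q'$ satisfies $|V_a(q)-V_a(q')|<\varepsilon/2$ for all $a$. Every best response to $q$ is then within less than $\varepsilon$ of the maximum against $q'$. So $q$ has fewer than $s$ best responses in the average game. Applying this to both agents proves the support bound.

For the algorithm, fix supports $I$ and $I'$. Indifference on $I$, together with normalization on $I'$, is a linear system whose matrix does not depend on the bonuses. If its rows are dependent, solvability imposes a nontrivial affine equation on the bonuses, which has probability zero. The same holds with the agents exchanged. Almost surely, then, every Nash equilibrium of the average game has $|I|=|I'|$ and solves two invertible systems.

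It suffices to solve these systems for all supports of size at most $s$, and to check the equilibrium inequalities. The Nash equilibrium so found is a Shapley equilibrium.

**Copies of actions.** Parts (b) and (c) duplicate actions, a device also used in [6]. Let $G$ be a single-objective two-agent game with at most $m'$ actions per agent, and let $0<\varepsilon<1$. Replace each action by
$$\ell=\lceil\varepsilon^{-d}\ln(20m')\rceil$$
copies. Repeat the payoffs on $d$ objectives, and add uniform bonuses.

With probability at least $1-2m'(1-\varepsilon^d)^\ell\ge0.9$, every action has a copy whose $d$ bonuses are all at least $1-\varepsilon$. If $b$ beats $a$ by more than $\varepsilon$ in $G$, this copy of $b$ dominates every copy of $a$. So merging the copies turns every PN equilibrium into an $\varepsilon$-equilibrium of $G$.

**Part (b).** Let $m\ge2$ be a power of two. Let $H$ be the $m\times m$ Sylvester-Hadamard matrix with its all-ones row removed. In $G$, the first agent picks a row of $H$ or of $-H$, and the second agent picks a column and pays her the entry. Adding 1 puts the payoffs in $[0,2]$, and we ignore this shift. Take $m'=2m$ and $\varepsilon=m^{-1/2}$.

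Let $(x,y)$ be an $\varepsilon$-equilibrium. The second agent can pay 0 by mixing uniformly, so she pays at most $\varepsilon$. The first agent can obtain $\|Hy\|_\infty$, so $\|Hy\|_\infty\le2\varepsilon$. By orthogonality of the Hadamard matrix,
$$m\|y\|_2^2=1+\|Hy\|_2^2\le1+4m\varepsilon^2=5 .$$
By Cauchy-Schwarz, the support of $y$ has size at least $m/5$. The smoothed game has $\alpha=\Theta(m^{1+d/2}\log m)$ actions, which proves (b).

**Part (c).** Finding a $(1/m)$-equilibrium of an $m\times m$ game with payoffs in $[0,1]$ is PPAD-hard [7]. Duplicate actions with $\varepsilon=1/(2m)$. For large $m$ this gives $\alpha\le m^{4d}$, so the reduction is polynomial for fixed $d$.

Moreover, $\exp(\alpha^{c/d})\le\exp(m^{4c})$. The number $m$ is bounded by a fixed polynomial in the size of the End-of-Line instance. A small enough $c$, depending only on $\gamma$ and on that polynomial, therefore contradicts the hypothesis. ∎

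## 12 Proof of Theorem 5

Assume $\varepsilon\le1$. Distances are in the maximum norm.

**Strict equilibria suffice.** Let $J=\lceil8n/\varepsilon\rceil$. Let $\hat u(p)$ be the outcome computed with $\lfloor Jw\rfloor/J$ in place of $w$. It is within $\varepsilon/8$ of $u(p)$.

Cover $[0,n(B+1)]^d$ by polynomially many cubes of side $\varepsilon/8$. For each cube, apply Theorem 2 to the set of profiles $p$ with $\hat u(p)$ in that cube. Since $\alpha,d,M$ are bounded, an inverse-polynomial $\eta$ makes the total failure probability at most $\delta/3$. Outside this event, every PN equilibrium $p$ has an $\eta$-strict counterpart $p'$ with $\|u(p)-u(p')\|\le3\varepsilon/8$.

**A grid suffices.** Round each probability of $p'$ up or down to a multiple of $1/K$, keeping the sums equal to 1 and the zero probabilities equal to 0. Call the result $p''$. A payoff table involves at most $\tau+1$ agents, so each expected payoff changes by at most
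$$\gamma=(\tau+1)\alpha(B+1)/K .$$
Choose a polynomially bounded $K$ with $2\gamma<\eta$ and $n\gamma\le\varepsilon/8$. Then $p''$ is an exact PN equilibrium, and $\|u(p)-u(p'')\|\le\varepsilon/2$.

**Searching the grid.** Each agent has at most $(K+1)^\alpha$ grid strategies. Her equilibrium condition and her payoff depend only on the agents of her table. Compute a binary tree decomposition of width at most $\tau$ [5]. Assign each agent to one bag that contains all agents of her table.

Round each agent's expected payoff vector down to multiples of $\varepsilon/(2n)$. Partial sums of rounded payoffs take polynomially many values. For every bag, every grid assignment to it and every partial sum, record whether some extension to the subtree attains this sum and satisfies the conditions assigned there. Keep one witness for each record. As in [9, 13], the records are computed from the leaves to the root in polynomial time.

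Output one witness for each total attained at the root. All outputs are exact PN equilibria. One of them has the same rounded total as $p''$, so its outcome is within $\varepsilon/2$ of $u(p'')$. This proves (a).

**Part (b).** To compute $\mathcal F$, run the analogous program on pure profiles, without equilibrium conditions or rounding. Keep only the Pareto-efficient partial sums for each bag and assignment.

Each list is the Pareto set of $d$ linear functions on a fixed set of 0/1 vectors, which indicate the table entries in use. The coefficients are independent, lie in $[0,B+1]$, and have densities at most $\phi$. For fixed $d$, such a Pareto set has expected size polynomial in the dimension and in $B\phi$ [16]. By Markov's inequality, $\mathcal F$ is obtained in polynomial time with probability at least $1-\delta/3$.

Let $\mathcal E'\subseteq\mathcal E$ be the outcomes of the list from (a). All outcomes are at least 1 on each objective. So each $y\in\mathcal E$ has some $y'\in\mathcal E'$ with $y'\le(1+\varepsilon)y$, and
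$$R[\mathcal E,\mathcal F]\subseteq R[\mathcal E',\mathcal F]\subseteq(1+\varepsilon)\,R[\mathcal E,\mathcal F].$$
Round $\mathcal E'$ down and $\mathcal F$ up, within a factor $1+\varepsilon$, to rational sets $E$ and $F$. Then
$$R[E,F]\subseteq R[\mathcal E',\mathcal F]\subseteq(1+\varepsilon)^2R[E,F].$$

As observed in [11], each coordinate of an efficient vector of $R[E,F]$ is a ratio $y_k/z_k$ with $y\in E$ and $z\in F$. These vectors can therefore be listed in polynomial time. Dividing them by $1+\varepsilon$ gives a set $R'$ as required, with factor $(1+\varepsilon)^3$. Rescaling $\varepsilon$ finishes the proof. ∎

## 13 Proof of Theorem 6

We reduce from 3-SAT. We use the classical encoding of clauses as digits of a subset sum, and let the bonuses choose the target. Number the clauses $0,\dots,h-1$. Let $Q=2^b$ be the least power of two that is at least $400h$.

Choose a polynomially bounded $K=2^{b'}$ with $K\ge100(3hb+b'+2)$, and put $\theta=1/(4KQ^h)$. We use the gadgets of Section 10 with this $K$. With one objective, the bonuses of an agent simply add a *shift* $(w(1)-w(0))/K$ to her gain.

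**Terms.** Each variable of the formula is a free bit. A literal is this bit or its complement. Create the following terms, each with a fresh free bit $z$:

- the term $Q^j2^t\,z\,l$, for each clause $j$, each literal $l$ of that clause and each $0\le t<b$;
- the term $Q^h2^tz$, for each $0\le t<b'$.

There are $T\le3hb+b'$ terms. Order them so that those involving the same variable are consecutive. In every equilibrium all free bits are 0 or 1. So the sum $\Sigma$ of the terms is an integer, and $0\le\theta\Sigma<0.3$.

**Adding the terms.** A *copier* with input $I$ consists of agents $y,y'$ with gains $y'-\frac12$ and $I-y$. Let $\sigma$ be the shift of $y'$, and suppose that $0<I+\sigma<1$. Then $y=I+\sigma$ in every equilibrium. Indeed, a smaller $y$ forces $y'=1$ and then $y=1$, while a larger $y$ forces $y'=0$ and then $y=0$. Conversely, this value of $y$ and a suitable $y'$ make both agents indifferent.

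Introduce an agent $x$ and copiers $y_0,\dots,y_T$. The input of $y_0$ is $\frac14+4\theta x$. The input of $y_t$ is $y_{t-1}$ plus $\theta$ times the $t$th term. Agent $x$ has gain $y_T-\frac38$.

The $T+2$ relevant shifts total at most $0.01$ in absolute value. So every copier satisfies $0<I+\sigma<1$. Including shifts, the gain of $x$ is
$$\theta\,(4x+\Sigma-\xi),\qquad\text{where }\ \xi=\frac{1/8-(\text{sum of these shifts})}{\theta}.$$
Always $\xi\in[0.46\,KQ^h,\ 0.54\,KQ^h]$. Conditionally on all bonuses except one of agent $x$, the number $\xi$ is uniform on an interval of length $1/(K\theta)=4Q^h$. Hence $\xi$ is uniform modulo $Q^{j+1}$, for every $j<h$.

**Satisfiable formulas.** Fix a satisfying assignment. Using one true literal per clause, the remaining bits can make $\Sigma$ any integer in $[0,KQ^h)$. Take $\Sigma=\lfloor\xi\rfloor-1$ and $x=(\xi-\Sigma)/4$. This gives an equilibrium with $x\in[\frac14,\frac12)$.

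**Unsatisfiable formulas.** In every equilibrium, all terms of some clause $j$ vanish. The terms of earlier clauses sum to at most $3(Q^j-1)$, and all other terms are multiples of $Q^{j+1}$. If $0<x<1$, then $\xi=\Sigma+4x$, so $\xi$ modulo $Q^{j+1}$ lies in $[0,4Q^j)$. The probability that this holds for some $j$ is at most $4h/Q\le0.01$. So with probability at least $0.99$, agent $x$ plays a pure action in every equilibrium.

**Outcomes.** Add agents $g_1,g_2$ with gains $x-\frac18$ and $\frac78-x$. Then $g_1g_2=0$ when $x$ is pure, and $g_1g_2=1$ when $x\in[\frac14,\frac12)$.

Add a last agent whose base payoff is $1+nW(1-g_1g_2)$, whatever she plays. Here $W=O(nK)$ bounds the total of all payoffs and bonuses other than the term $nW(1-g_1g_2)$. The best outcome lies between $nW$ and $(n+1)W$.

If the formula is satisfiable, some equilibrium has outcome at most $W$, so the coordination ratio is at most $1/n$. Otherwise, with probability at least $0.99$, every equilibrium has outcome at least $nW$, so the ratio is at least $1-1/n$. A list as in Theorem 5(a), with $\varepsilon=1$, would also distinguish the two cases.

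Finally, the payoffs are polynomially bounded and have polynomial bit-length. To bound the width, sweep through the terms in order. Keep in the current bag agent $x$, the free bit of the current variable, the free bit of the current term, and two consecutive copiers. One more bag holds $x,g_1,g_2$ and the last agent. This is a path decomposition of constant width. ∎
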